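# Backward-Consistent Diffusion Sampling with Many Modes and Nonlinear Forward Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion solvers for sparsely observed PDE inverse problems can fit the data by optimizing the input of the denoiser. Pan et al. proved that this scheme, FunBCS, recovers the true coefficient field when the prior has two modes, the forward operator is linear and the data are noiseless. We show that their conclusion can fail for three modes, already on their Poisson example with an RBF noise kernel. We then prove recovery for the same gradient flow, from every initialization, with any finite number of modes, real-analytic forward operators and noisy data. Besides identifiability of the true field, we need only an angle condition on the modes and the kernel. This condition is automatic for two modes, and it is sharp up to right angles for affinely independent modes. It holds on fine meshes, in every dimension, for Matérn kernels and discontinuous fields with distinct interfaces. The error after optimization time $s$ with data noise $\eta$ is $O(\|\eta\|+s^{-1/2})$, and the exponent is exact. For two-phase fields in the one-dimensional Poisson problem, one sensor per layer gives identifiability, whatever the number of modes.

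## 1 Introduction

A few measurements of the solution of a partial differential equation (PDE) rarely determine its coefficient field. A prior has to supply the missing information, and function space diffusion models are now a common choice [LKB+23]. When the coefficient is discontinuous, the prior has a separate mode for each possible position of the interfaces, and the solver must find the right one.

Pan et al. [PAJ+26], building on [ALH+25], proposed Function Space Backward-Consistent Sampling (FunBCS) for this task. At each noise level it minimizes the data misfit over the input of the denoiser. Their main result (Theorem 1) treats an equal mixture of two point masses, a linear forward operator and noiseless data. In that setting, gradient flow on the input drives the exact denoiser to the true mode.

With two modes, however, the denoiser output lies on a segment, and the flow reduces to a monotone scalar equation. An unknown interface has many possible positions, and several interfaces have exponentially many. The flow then moves in many dimensions and may run off to infinity towards a wrong mode. Forward maps such as Darcy flow are also nonlinear. We therefore ask:

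> *When does input space optimization find the true field among arbitrarily many modes?*

**Contributions.** We answer this question in terms of the angles between the modes, measured through the noise kernel.

- **Failure with three modes.** On the Poisson example of [PAJ+26] with a radial basis function (RBF) kernel, the flow can converge to a wrong discontinuity location, even if the whole solution is observed (Proposition 1).
- **Recovery with many modes.** Under an acuteness condition, the unmodified flow recovers every identifiable field from every initialization (Theorem 1). The prior weights are arbitrary, the operator may be nonlinear, the data may be noisy, and the rate is exact. The theorem of [PAJ+26] is a special case. For affinely independent modes, one obtuse dihedral angle makes the conclusion false (Proposition 2).
- **Discontinuous priors are acute.** Matérn kernels make fields with distinct interfaces nearly orthogonal, which implies the condition (Proposition 3). We deduce recovery from one sensor per layer in the Poisson problem (Corollary 1). A fixed preconditioner extends these results to every kernel (Corollary 2).

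## 2 Background

**PDE inverse problems.** We seek a discretized field $a_*\in\mathbb R^n$ from data $u_{\rm obs}=\mathcal A(a_*)+\eta\in\mathbb R^m$. For a fixed $\gamma>0$, the misfit is
$$\mathcal L(a)=\frac{\|\mathcal A(a)-u_{\rm obs}\|^2}{2\gamma^2}.$$

The *Poisson problem* is $u''=a$ with $u(0)=u(1)=0$, on the grid $x_j=jh$, $h=1/(n+1)$. Its forward operator is $A=OG$. The matrix $O$ selects a nonempty set of grid points, the *sensors*, and $G$ inverts the centered second difference:
$$G_{jk}=-h\min(x_j,x_k)\bigl(1-\max(x_j,x_k)\bigr)<0 .$$
The *single-jump field* with location $z\in(x_1,x_n]$ equals $a^{(1)}$ at grid points below $z$ and $a^{(2)}\ne a^{(1)}$ at the others.

**Function space diffusion.** The prior is $\pi=\sum_{i=1}^N\pi_i\delta_{a_i}$, with $N\ge2$ distinct *modes* $a_i$ and weights $\pi_i>0$. Let $\mathcal P$ be the convex hull of the modes. We assume throughout that $\mathcal A$ is real-analytic on a neighborhood of $\mathcal P$.

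At noise level $\sigma>0$ the diffusion adds $\mathcal N(0,\sigma^2K)$, where the kernel matrix $K$ is positive definite. By Bayes' rule, the exact denoiser is
$$D(v)=\sum_i p_i(v)\,a_i,\qquad p_i(v)=\frac{w_ie^{\langle v,\phi_i\rangle}}{\sum_jw_je^{\langle v,\phi_j\rangle}},\qquad \phi_i=\sigma^{-2}K^{-1}a_i, \tag{1}$$
with $w_i=\pi_i e^{-\langle a_i,\phi_i\rangle/2}$.

**Input space optimization.** We study the same idealized FunBCS step as [PAJ+26]. Starting from the current diffusion state $v(0)$, it runs the flow
$$\dot v=-\nabla_v\,\mathcal L(D(v)), \tag{2}$$
and then renoises the output $a(s):=D(v(s))$ to the next level $\sigma'$. The next state therefore has conditional law
$$\Pi_s=\mathcal N\bigl(a(s),\sigma'^2K\bigr).$$
The vector field in (2) is smooth and bounded, so the flow exists and is unique for all $s\ge0$.

**Identifiability.** We call $a_*\in\mathcal P$ *identifiable* if, for some $\mu>0$,
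$$\bigl\langle \mathcal A(a)-\mathcal A(a_*),\ \mathcal A'(a)(a-a_*)\bigr\rangle\ge\mu\|a-a_*\|^2\qquad\text{for all }a\in\mathcal P. \tag{3}$$
For a linear operator $A$, this holds exactly when no other point of $\mathcal P$ has the measurements $Aa_*$. Indeed, the cone generated by $\mathcal P-a_*$ is finitely generated, so its unit vectors form a compact set. For two modes, (3) is then the hypothesis $Aa_1\ne Aa_2$ of [PAJ+26].

Related work is discussed in Appendix A, and the proofs are in Appendix C.

## 3 Analysis of Failure Beyond Two Modes

A third mode brings two obstacles. The first is that distinct measurements no longer suffice. Take one sensor and three single-jump modes, with the truth in the middle. Its reading lies strictly between the other two, so a mixture with three positive weights fits the data exactly. The modes are affinely independent, so this mixture equals $D(v)$ for some $v$, and the flow started there does not move. This is why (3) refers to all of $\mathcal P$.

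The second obstacle comes from the dynamics and persists when the truth is identifiable.

**Proposition 1 (Input space optimization can select a wrong mode).** *Consider the Poisson problem with any sensors and the RBF kernel $K_{jk}=\exp(-(x_j-x_k)^2/\ell)$, $\ell>0$. Let the modes $a_1,a_2,a_3$ be the single-jump fields with locations $0<z_1<z_2<z_3<1/2$, and let $u_{\rm obs}=Aa_3$. Suppose that $n$ is sufficiently large and that $[z_2,z_3)$ contains an odd number of grid points.*

*Then $a_3$ is identifiable. Nevertheless, for every $\sigma$ and all prior weights, $a(s)\to a_2$ for a nonempty open set of inputs $v(0)$.*

**Remark 1.** The parity condition holds for infinitely many $n$, because the count tends to infinity and changes by at most one from $n$ to $n+1$. A renoised state has a positive density, so the failure has positive probability at every noise level.

## 4 Input Space Optimization with Many Modes

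The proof of Proposition 1 finds an obtuse angle in the triangle with vertices $K^{-1}a_i$. The following condition excludes this geometry.

**Definition 1 (Acute pair).** The pair $(\pi,K)$ is *acute* if every extreme point $a_o$ of $\mathcal P$ has linearly independent vectors $e_1,\dots,e_r$, called *moves*, with two properties.

1. Each $a_o+e_l$ is a mode, and each mode has the form $a_i=a_o+\sum_lc_{il}e_l$ with integers $c_{il}\ge0$.
2. The inverse of the Gram matrix $\Gamma=(e_l^\top K^{-2}e_{l'})_{l,l'}$ is strictly diagonally dominant:
$$(\Gamma^{-1})_{ll}>\sum_{l'\ne l}\bigl|(\Gamma^{-1})_{ll'}\bigr|\qquad\text{for every }l.$$

Acuteness does not depend on the weights, the noise level, the forward operator or the data. A prior with two modes is acute for every $K$, since then $r=1$.

### 4.1 Analysis of the Gradient Flow

A point $\bar a\in\mathcal P$ is *stationary* if $\langle\nabla\mathcal L(\bar a),a-\bar a\rangle\ge0$ for all $a\in\mathcal P$. We write $W_2$ for the 2-Wasserstein distance.

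**Theorem 1 (Input space optimization recovers $a_*$ among many modes).** *Let $(\pi,K)$ be acute. For all $u_{\rm obs}$, all $\sigma,\gamma>0$ and every input $v(0)$, there is $C<\infty$ such that the following hold for $s\ge1$.*

*(a) The output $a(s)$ has a stationary limit point $\bar a$, and*
$$0\le\mathcal L(a(s))-\mathcal L(\bar a)\le C/s.$$
*If $\mathcal A$ is linear, then $\bar a$ minimizes $\mathcal L$ over $\mathcal P$.*

*(b) If $u_{\rm obs}=\mathcal A(a_*)+\eta$ and $a_*\in\mathcal P$ is identifiable, then*
$$W_2\bigl(\Pi_s,\ \mathcal N(a_*,\sigma'^2K)\bigr)=\|a(s)-a_*\|\le C_0\|\eta\|+Cs^{-1/2},$$
*where $C_0=(\Lambda/\mu)(2+\Lambda^2/\mu)$ and $\Lambda=\max_{\mathcal P}\|\mathcal A'\|$.*

*(c) If in addition $\eta=0$ and $a_*$ is an extreme point of $\mathcal P$, then $\|a(s)-a_*\|\ge C^{-1}s^{-1/2}$.*

**Remark 2.** For $\eta=0$, part (b) gives $\Pi_s\Rightarrow\mathcal N(a_*,\sigma'^2K)$, and this limit tends to $\delta_{a_*}$ as $\sigma'\to0$. Theorem 1 of [PAJ+26] is this statement for $N=2$, equal weights and linear $\mathcal A$. Since $v(0)$ is arbitrary, our result applies to the last sampling step regardless of the earlier ones.

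**Remark 3.** The finite difference Darcy solution map is rational in the positive permeability, so part (a) covers it at any contrast.

Identifiability is stable under nonlinear perturbations. Suppose that $\|Az\|\ge b\|z\|$ for $z\in\mathcal P-a_*$, with $b>0$, and that $\|\mathcal A'-A\|\le b/4$ on $\mathcal P$. With $z=a-a_*$, both vectors in (3) lie within $\|Az\|/4$ of $Az$. Hence (3) holds with $\mu=7b^2/16$. Part (b) therefore covers Darcy flow at sufficiently low contrast whenever the truth is identifiable for the linearization at the background.

**Proposition 2 (Acuteness is sharp).** *Let the $N\ge3$ modes be affinely independent, and consider the simplex with vertices $K^{-1}a_i$.*

*(a) The pair $(\pi,K)$ is acute if and only if all dihedral angles of this simplex are acute.*

*(b) Suppose that some dihedral angle is obtuse. Then there are a linear operator $A$ and an identifiable mode $a_*$ such that, for $u_{\rm obs}=Aa_*$, the output converges to a different mode from a nonempty open set of inputs.*

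### 4.2 Discontinuous Priors in Function Space

Consider the grid $\{h,2h,\dots,1-h\}^d$. Let $B$ be the signed edge-vertex incidence matrix of its nearest-neighbor graph, and let $T=B^\top B$. The finite difference Matérn covariance with Neumann boundary conditions is
$$K=(\kappa^2I+h^{-2}T)^{-\alpha},\qquad \kappa>0,\quad\alpha\ge1/2. \tag{4}$$
Its continuum counterpart is trace class when $\alpha>d/2$.

**Proposition 3 (Discontinuous priors are acute).** *The pair $(\pi,K)$ is acute in each of the following cases.*

*(a) (Inclusions in any dimension.) The kernel is (4), $h$ is sufficiently small, and the modes are the $N_1\cdots N_R$ fields*
$$a_{\rm bg}+\sum_{b=1}^R\theta_{b,k_b}\mathbf 1_{\Omega_{b,k_b}},\qquad 1\le k_b\le N_b .$$
*Here $a_{\rm bg}$ is any background, $N_b\ge2$ and $\theta_{b,k}\ne0$. The $\Omega_{b,k}\subset\mathbb R^d$ are fixed bounded Lipschitz open sets whose boundaries meet $(0,1)^d$. Within $[0,1]^d$, any two of these boundaries intersect in a set of zero $(d-1)$-dimensional Hausdorff measure.*

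*(b) (One jump on any mesh.) The dimension is $d=1$, and the kernel is (4) with $2\alpha$ an integer. The modes are single-jump fields whose jumps are at least $2\alpha$ grid cells apart.*

*(c) (All two-phase fields.) The modes are all $2^n$ fields with values in $\{a^{(1)},a^{(2)}\}$, and $K^2$ is strictly diagonally dominant, for example $K=I$.*

**Remark 4.** The weights are arbitrary, so the inclusions in (a) and the pixels in (c) may be correlated in any way. With $R=1$, case (a) covers any finite family of two-phase fields whose Lipschitz interfaces overlap only in null sets. Case (b) allows a number of locations proportional to $n$. Case (c) includes thresholded nondegenerate Gaussian vectors, the type of prior used for Darcy flow.

It remains to determine how many sensors are needed. A *layer* of a one-dimensional field is a maximal run of grid points on which the field is constant.

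**Corollary 1 (One sensor per layer suffices).** *In the Poisson problem, suppose that all modes take values in $\{a^{(1)},a^{(2)}\}$. Let $a_*$ be a mode with a sensor in each of its layers. Then $a_*$ is identifiable. Hence, if $(\pi,K)$ is acute and $u_{\rm obs}=Aa_*$, every input gives*
$$\|a(s)-a_*\|=\Theta(s^{-1/2}).$$
*If all $2^n$ two-phase fields are modes, the sensor condition is also necessary for identifiability.*

For a single jump, one sensor on each side is thus enough, however many locations the prior allows. Finally, a preconditioner removes the dependence on the kernel without changing the denoiser.

**Corollary 2 (Any kernel, after preconditioning).** *Let $K$ be any positive definite matrix, and replace (2) by $\dot v=-M\nabla_v\mathcal L(D(v))$. The conclusions of Theorem 1 hold in both of the following cases.*

- *$M=K(\kappa^2I+h^{-2}T)K$, and the prior is as in Proposition 3(a) or is any prior on single-jump fields.*
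- *$M=K^2$, and the modes are all $2^n$ two-phase fields.*

## 5 Conclusion

Beyond two modes, the success of input space optimization depends on the noise kernel. An RBF kernel can trap the flow at a wrong interface. A Matérn kernel on a fine mesh makes distinct interfaces nearly orthogonal, and the flow then recovers any identifiable field from any initialization.

## References

[ALH+25] I. Alkhouri et al. SITCOM: Step-wise triple-consistent diffusion sampling for inverse problems. ICML, 2025.

[BM88] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS 67:5–42, 1988.

[Fie11] M. Fiedler. *Matrices and Graphs in Geometry.* Cambridge University Press, 2011.

[HMX21] D. Hsu, V. Muthukumar and J. Xu. On the proliferation of support vectors in high dimensions. AISTATS, 2021.

[JT20] Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. arXiv:2006.06657.

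[KMP00] K. Kurdyka, T. Mostowski and A. Parusiński. Proof of the gradient conjecture of R. Thom. Ann. of Math. 152:763–792, 2000.

[KN77] M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems.* AMS, 1977.

[LKB+23] J. H. Lim et al. Score-based diffusion models in function space. arXiv:2302.07400.

[LL20] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[LMA+25] M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155.

[LT25] O. Leong and Y. Traonmilin. A recovery theory for diffusion priors: Deterministic analysis of the implicit prior algorithm. arXiv:2509.20511.

[LXC26] I. Lee, X. Xu and Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

[MDA+23] J. Mei et al. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS, 2023. arXiv:2504.02130.

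[MXSS20] J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. arXiv:2005.06392.

[PAJ+26] Y. Pan, M. H. Ashiq, C. Jung, Y. Jia, J. M. Miller, Q. Qu and I. R. Alkhouri. Backward-consistent diffusion sampling for sparsely observed PDE inverse problems. arXiv:2610.04624.

[SHN+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. JMLR 19, 2018.

[Ste89] G. W. Stewart. On scaled projections and pseudoinverses. Linear Algebra Appl. 112:189–193, 1989.

## A Extended Related Work

**Diffusion inverse solvers.** The two-mode theorem of [PAJ+26] is the only earlier recovery guarantee for the flow (2) that we know of. Guarantees for other diffusion solvers include [LT25], under a restricted isometry condition, and [LXC26], for Bernoulli–Gaussian priors with random or incoherent sensing matrices. Both concern linear measurements. The latter gives polynomial iteration bounds, which we do not obtain.

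**Softmax policy gradient.** By (1), the denoiser is the mean of a log-linear softmax. For objectives that are linear in $p$, the flow (2) is softmax policy gradient for a bandit. Its global convergence is studied in [MXSS20, MDA+23, LMA+25].

The closest of these works is [LMA+25]. For three arms, it proves convergence when the angle at the worst arm is acute and gives examples of failure otherwise. For more arms, it gives sufficient inner product conditions. The role of an obtuse triangle is therefore known. Proposition 1 shows that the RBF kernel produces one, and that the trap persists for a least squares misfit. The convergence proofs in these works use a fixed ordering of the rewards. In Theorem 1 the corresponding quantities vary along the trajectory and may change order.

**Proof techniques.** Lemma 1 is the sign pattern argument familiar from bounds on scaled projections [Ste89]. The first bound in Lemma 2 is of Łojasiewicz type, and resolution of singularities is a standard route to such bounds. Using an Euler identity to align a trajectory with its velocity, as in Lemma 3, is an idea from [KMP00, LL20, JT20]. Lemma 4 adapts the residual argument of [SHN+18].

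The link between acute simplices and electrical networks is due to Fiedler [Fie11]. The link between inverse Gram matrices and support vectors appears in [HMX21]. Corollary 1 uses a dual certificate of the kind found in the Markov moment problem [KN77].

## B Limitations & Future Directions

As in the theory of [PAJ+26], we use a finitely supported prior, the exact denoiser and continuous optimization time. The constant $C$ in Theorem 1 is not explicit. It cannot be uniform in the input and the noise level, since escaping a wrong mode can take time exponential in $\sigma^{-2}$ [PAJ+26, Proposition 4].

We do not decide the boundary case of right dihedral angles, which includes three or more single-jump modes with $K=I$. Identifiability for high-contrast Darcy flow is also left open.

## C Proofs

The letters $c,C$ denote positive constants that may change from line to line. Define the *gain* of mode $i$ at a point $a$ by
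$$\beta_i(a)=-\langle\nabla\mathcal L(a),a_i-a\rangle .$$
A point of $\mathcal P$ is stationary exactly when all its gains are nonpositive. For weights $p$ summing to one, put $g_i=p_i\,\beta_i(\sum_jp_ja_j)$. Differentiating (1) shows that along the flow,
$$\dot v=\sum_ig_i\phi_i,\qquad \sum_ig_i=0,\qquad \frac{d}{ds}\mathcal L(a(s))=-\|\dot v\|^2. \tag{5}$$

### C.1 Helpful Lemmas

None of these lemmas assumes acuteness.

**Lemma 1 (No cancellation).** *Along the flow, $\|g\|_1\le C\|\dot v\|$.*

*Proof.* At any fixed point, $\beta_i$ is an affine function of $a_i$, and hence of $\phi_i$. Since $p_i>0$, the signs of the $g_i$ are the signs of an affine function at $\phi_1,\dots,\phi_N$.

There are finitely many such sign patterns. For each pattern, fix an affine function $H$ that realizes it, scaled so that every nonzero $|H(\phi_i)|$ is at least $1$. For the pattern of $g$, (5) gives
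$$\|g\|_1\le\sum_ig_iH(\phi_i)=\langle\nabla H,\dot v\rangle\le C\|\dot v\|.\qquad\square$$

The next lemma uses resolution of singularities in the following form [BM88, Section 4]. Let $f\not\equiv0$ be a real-analytic function on a connected real-analytic manifold $X$. Then there are a real-analytic manifold $Y$ and a proper surjective real-analytic map $\Phi:Y\to X$ with this property: in suitable coordinates centered at any point of $Y$, the function $f\circ\Phi$ is a monomial times a nonvanishing analytic function.

**Lemma 2 (Approximate Euler identity).** *Fix $L_\infty\in\mathbb R$ and set $F(p)=\mathcal L(\sum_ip_ia_i)-L_\infty$. There are $\epsilon_0,C>0$ such that every probability vector $p$ with positive entries and $0<|F(p)|\le\epsilon_0$ satisfies*
$$|F|\le C\|g\|_1,\qquad \Bigl|F\log|F|+\sum_ig_i\log p_i\Bigr|\le C\|g\|_1 .$$

*Proof.* Let $\Delta$ be the probability simplex. Let $X$ be a convex open neighborhood of $\Delta$ in the hyperplane $\sum_ip_i=1$ on which $F$ is analytic. We may assume $F\not\equiv0$. Resolve $f=F\,p_1\cdots p_N$, and regard all functions as functions on $Y$.

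Take a point of $\Phi^{-1}(\Delta)$ at which $F=0$, with coordinates $t$ as above. Convergent power series form a unique factorization domain, so each factor of $f$ is itself a monomial times a unit:
$$F=U_0\prod_jt_j^{k_{0j}},\qquad p_i=U_i\prod_jt_j^{k_{ij}}.$$
Shrink the chart so that $|t_j|<1$ and so that the functions $\log|U_i|$ and their gradients are bounded.

Since $\sum_idp_i=0$, we have $dF=-\sum_i\beta_i\,dp_i$. Applying this identity to the vector field $t_j\partial_j$ gives
$$R_j:=k_{0j}F+\sum_ik_{ij}g_i=-t_j\Bigl(F\,\partial_j\log|U_0|+\sum_ig_i\,\partial_j\log|U_i|\Bigr).$$
Consequently,
$$|R_j|\le C|t_j|\bigl(|F|+\|g\|_1\bigr). \tag{6}$$

Because $F$ vanishes at the center, some $k_{0j}$ is at least $1$. Shrink the chart until $C|t_j|\le1/2$. Then (6) for this $j$ gives
$$|F|\le\bigl(\max_ik_{ij}\bigr)\|g\|_1+\tfrac12\bigl(|F|+\|g\|_1\bigr),$$
which proves the first bound on the chart.

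At points where $F\ne0$ and all $p_i>0$,
$$F\log|F|+\sum_ig_i\log p_i=\sum_jR_j\log|t_j|+F\log|U_0|+\sum_ig_i\log|U_i|.$$
The sum over $j$ runs over the coordinates that occur in at least one monomial, and these are nonzero at such points. The function $t\log|t|$ is bounded on $(-1,1)$. So (6) and the first bound give the second bound on the chart.

The set $\Phi^{-1}(\Delta)$ is compact. Finitely many of these charts therefore cover its subset $\{F=0\}$, and they also cover its subset $\{|F|\le\epsilon_0\}$ for small $\epsilon_0$. Surjectivity of $\Phi$ completes the proof. $\square$

**Lemma 3 (Escape direction).** *For every trajectory there are a limit point $\bar a$ of $a(s)$ and vectors $\xi\in\mathbb R^n$, $\nu\in\mathbb R^N$ with the following properties. Define the depth of mode $i$ as $\rho_i=\max_j\langle\xi,\phi_j-\phi_i\rangle\ge0$. Then:*

*(i) $\xi=\sum_i\nu_i\phi_i$ and $\sum_i\nu_i=0$;*

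*(ii) if $\beta_i(\bar a)\ne0$, then $\rho_i\ge1$ and $\beta_i(\bar a)\,\nu_i\ge0$;*

*(iii) if $\rho_i>1$, then $\nu_i=0$.*

*Moreover, $0\le\mathcal L(a(s))-\mathcal L(\bar a)\le C/s$ for $s\ge1$.*

*Proof.* By (5), $\mathcal L(a(s))$ decreases to a limit $L_\infty$, which is the misfit of every limit point. Put $E(s)=\mathcal L(a(s))-L_\infty$.

If $E$ vanishes at a finite time, then $\dot v=0$ from that time on. By Lemma 1 all gains then vanish, and we can take $\xi=0$ and $\nu=0$. So assume $E(s)>0$ for all $s$.

*Step 1: the rate.* For large $s$, Lemmas 1 and 2 give $E\le C\|\dot v\|$. Hence $\dot E=-\|\dot v\|^2\le-cE^2$, and $E\le C/s$.

*Step 2: the radial velocity.* By (1) and (5),
$$\langle v,\dot v\rangle=\sum_ig_i(\log p_i-\log w_i).$$
For large $s$, Lemmas 1 and 2 turn this into
$$\langle v,\dot v\rangle=-E\log E+O(\|\dot v\|)=E\log s+O(\|\dot v\|+1/s).$$
The last step uses that $sE$, and hence $sE\log(sE)$, is bounded.

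Pass to the time $\tau=\log s$, with primes denoting $d/d\tau$, and set $\psi=sE\in(0,C]$. Then
$$\psi'=\psi-\|v'\|^2,\qquad \langle v,v'\rangle=\tau\psi+O(\|v'\|+1). \tag{7}$$
The first identity gives $\int_\tau^{\tau+1}\|v'\|^2\le C$. It follows that $Z:=v/\tau$ is bounded for large $\tau$, and that $\int^\infty\|v'\|\tau^{-2}\,d\tau<\infty$.

*Step 3: alignment.* We have $v'-Z=\tau Z'$. Using (7),
$$\frac{\|v'-Z\|^2}{\tau}=\frac{\|v'\|^2-\langle Z,v'\rangle}{\tau}-\langle Z,Z'\rangle=-\frac{\psi'}{\tau}-\frac12\bigl(\|Z\|^2\bigr)'+O\Bigl(\frac{\|v'\|+1}{\tau^2}\Bigr).$$
The integral of each term on the right stays bounded as its upper limit tends to infinity. For the first term, this follows from integration by parts and the boundedness of $\psi$. Therefore
$$\int^\infty\frac{\|v'-Z\|^2}{\tau}\,d\tau<\infty .$$
Since $\int^\infty d\tau/\tau=\infty$, there are times $s_k\to\infty$ along which $v'-Z\to0$.

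*Step 4: the limit.* Along these times $v'=s\dot v$ is bounded, so $s\,g$ is bounded by Lemma 1. Pass to a subsequence on which $Z\to\xi$, $s\,g\to\nu$ and $a(s)\to\bar a$. Then (5) gives (i). By (1),
$$p_i(v(s_k))=s_k^{-\rho_i+o(1)},\qquad\text{while}\qquad \nu_i=\lim_k\,s_k\,p_i(v(s_k))\,\beta_i(a(s_k)).$$
The gains are bounded, so (iii) follows. If $\beta_i(\bar a)\ne0$, then $s_kp_i(v(s_k))$ has the finite nonnegative limit $\nu_i/\beta_i(\bar a)$. This proves (ii). $\square$

**Lemma 4 (A trap at a wrong mode).** *Let $a_o\ne a_*$ be modes, and put $f_i=\phi_i-\phi_o$. Suppose that $\beta_i(a_o)<0$ for all $i\notin\{o,*\}$. Suppose also that there are numbers $\lambda_i\ge0$, $i\ne o$, such that $\xi=-\sum_{i\ne o}\lambda_if_i$ and $\rho_i=-\langle\xi,f_i\rangle$ satisfy*
$$\rho_i\ge1\quad\text{and}\quad\lambda_i(\rho_i-1)=0\quad\text{for }i\ne o,\qquad\rho_*>1.$$
*Then $a(s)\to a_o$ for all inputs in some open ball.*

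*Proof.* Take $t_0$ large. Put $t=s+t_0$, $\zeta=v-\xi\log t$ and $y_i=\langle\zeta,f_i\rangle$, and suppose $\|\zeta(0)\|<1$. By (1),
$$p_i=p_o\,(w_i/w_o)\,t^{-\rho_i}e^{y_i}\qquad(i\ne o).$$
Fix $\epsilon>0$ with $\epsilon\max_i\|f_i\|\le\frac12\min(1,\rho_*-1)$. The constants below do not depend on $t_0$.

As long as $\|\zeta\|\le\epsilon\log t$, we have $p_i\le Ct^{-1/2}$ for $i\ne o$. For large $t_0$ this implies $p_o\ge1/2$, and $-C\le\beta_i(a(s))\le-c$ for $i\notin\{o,*\}$. By (5),
$$\frac t2\,\frac{d}{ds}\|\zeta\|^2=\sum_{i\ne o}(tg_i+\lambda_i)\,y_i .$$

Since $\lambda_*=0$, the term $i=*$ is at most $Ct^{-(\rho_*-1)/2}\log t\le C$. Every other term has the form $(\lambda_i-b_ie^{y_i})y_i$, where $0<b_i\le C$, and where $b_i\ge c$ if $\lambda_i>0$. Such a term is bounded above uniformly in $y_i\in\mathbb R$.

Hence $\|\zeta\|^2\le1+C\log t$. For large $t_0$, this is less than $\epsilon^2\log^2t$ for all $t\ge t_0$. So the bound $\|\zeta\|\le\epsilon\log t$ never fails, and $p_o\to1$. $\square$

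### C.2 Proof of Proposition 1

Let $I_2$ and $I_3$ be the sets of grid points in $[z_1,z_2)$ and $[z_1,z_3)$. For large $n$, both $I_2$ and $I_3\setminus I_2$ are nonempty.

All entries of $G$ are negative, so each sensor reading is strictly monotone along $a_1,a_2,a_3$. Thus $a_3$ is identifiable, and
$$\beta_1(a_2)=\gamma^{-2}\langle A(a_3-a_2),A(a_1-a_2)\rangle<0.$$

We claim that
$$\langle K^{-1}\mathbf 1_{I_2},K^{-1}\mathbf 1_{I_3}\rangle<0, \tag{8}$$
which is equivalent to $\langle\phi_2-\phi_1,\phi_3-\phi_1\rangle<0$. Given (8), apply Lemma 4 with $o=2$, $*=3$, $\lambda_1=\|f_1\|^{-2}$ and $\lambda_3=0$. Its hypotheses hold because
$$\rho_1=1,\qquad\rho_3=1-\frac{\langle\phi_2-\phi_1,\phi_3-\phi_1\rangle}{\|f_1\|^2}>1 .$$

To prove (8), index the grid by $0,\dots,n-1$ and put $q=e^{2h^2/\ell}>1$. Then $K_{jk}=q^{-j^2/2}\,q^{jk}\,q^{-k^2/2}$. Column $j$ of the inverse of the Vandermonde matrix $(q^{jk})$ lists the coefficients of the Lagrange polynomial $\prod_{i\ne j}(x-q^i)/(q^i-q^j)$.

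Fix $j$, and let $S_r$ be the $r$th elementary symmetric polynomial of $\{q^i\}_{i\ne j}$. We obtain, for some $b_j>0$,
$$(K^{-1})_{jk}=(-1)^{j+k}\,b_j\,q^{k^2/2}\,S_{n-1-k}.$$

Each of the $n-1$ variables is at most $q^{n-1}\le e^{2h/\ell}$. Extending each subset of size $r-1$ by one element gives $rS_r\le(n-r)e^{2h/\ell}S_{r-1}$. Hence
$$\frac{|(K^{-1})_{j,k+1}|}{|(K^{-1})_{jk}|}\ge\frac{n-1-k}{k+1}\,e^{-2h/\ell}.$$
For $k\in I_3$ we have $k+1<z_3(n+1)$. Since $z_3<1/2$, the ratio exceeds $1$ for large $n$, uniformly in $j$.

An alternating sum with strictly increasing magnitudes has the sign of its last term. So for $I\in\{I_2,I_3\}$, the entry $(K^{-1}\mathbf 1_I)_j$ has sign $(-1)^{j+\max I}$. By hypothesis, $\max I_3-\max I_2$ is odd. The two vectors in (8) therefore have opposite signs in every coordinate. $\square$

### C.3 Proof of Theorem 1

**(a)** Take $\bar a,\xi,\nu$ from Lemma 3, which also gives the rate. Write $\beta_i=\beta_i(\bar a)$. We show that $\bar a$ is stationary.

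The linear function $a\mapsto\langle\xi,K^{-1}a\rangle$ attains its maximum over $\mathcal P$ at an extreme point $a_o$. Then $\rho_o=0$, and so $\beta_o=0$ by (ii).

Let $e_1,\dots,e_r$ be the moves at $a_o$. Let $\hat\rho_l\ge0$ and $\hat\beta_l$ be the depth and the gain of the mode $a_o+e_l$. Depth and gain are affine functions of the mode that vanish at $a_o$, so
$$\rho_i=\sum_lc_{il}\hat\rho_l,\qquad\beta_i=\sum_lc_{il}\hat\beta_l. \tag{9}$$

Put $\hat\nu_l=\sum_ic_{il}\nu_i$. By (i),
$$\xi=\sum_i\nu_i(\phi_i-\phi_o)=\sigma^{-2}\sum_l\hat\nu_lK^{-1}e_l .$$
Also $\hat\rho_l=-\sigma^{-2}\langle\xi,K^{-1}e_l\rangle$. Together these give $\hat\nu=-\sigma^4\Gamma^{-1}\hat\rho$. Strict diagonal dominance now implies
$$\hat\nu_l<0\quad\text{whenever}\quad\hat\rho_l=\max_{l'}\hat\rho_{l'}>0. \tag{10}$$

Suppose that $\bar a$ is not stationary. Then some $\beta_i$ is positive, so by (9) some $\hat\beta_l$ is positive. By (ii), $\max_l\hat\rho_l\ge1$. There are two cases.

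*Case 1: $\max_l\hat\rho_l>1$.* Let $l$ attain the maximum. Every mode with $c_{il}>0$ has $\rho_i>1$ by (9), and hence $\nu_i=0$ by (iii). So $\hat\nu_l=0$, contradicting (10).

*Case 2: $\max_l\hat\rho_l=1$.* Choose $l$ with $\hat\beta_l>0$. By (ii), $\hat\rho_l=1$. Consider any mode with $c_{il}>0$ and $\nu_i\ne0$. By (iii) it has $\rho_i\le1$. So (9) forces $\hat\rho_{l'}=0$ for every $l'\ne l$ with $c_{il'}>0$, and these moves have $\hat\beta_{l'}=0$ by (ii). Thus $\beta_i=c_{il}\hat\beta_l>0$, and (ii) gives $\nu_i>0$. It follows that $\hat\nu_l\ge0$, again contradicting (10).

Hence $\bar a$ is stationary. If $\mathcal A$ is linear, then $\mathcal L$ is convex and $\bar a$ is a minimizer over $\mathcal P$.

**(b)** Stationarity, tested at $a_*$, gives
$$\langle\mathcal A(\bar a)-\mathcal A(a_*)-\eta,\ \mathcal A'(\bar a)(\bar a-a_*)\rangle\le0.$$
With (3), this yields $\|\bar a-a_*\|\le(\Lambda/\mu)\|\eta\|$. Therefore $\|\mathcal A(\bar a)-u_{\rm obs}\|\le(1+\Lambda^2/\mu)\|\eta\|$. By the rate in (a),
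$$\|\mathcal A(a(s))-\mathcal A(a_*)\|\le(2+\Lambda^2/\mu)\|\eta\|+Cs^{-1/2}.$$
By (3) and Cauchy–Schwarz, every $a\in\mathcal P$ satisfies $\|a-a_*\|\le(\Lambda/\mu)\|\mathcal A(a)-\mathcal A(a_*)\|$. This proves the bound. The equality in (b) holds because the two Gaussians are translates of each other.

**(c)** An extreme point is a mode. Let $\varepsilon(s)=1-p_*(v(s))>0$. The point $a_*$ has positive distance from the convex hull of the other modes, so
$$c\,\varepsilon\le\|a(s)-a_*\|\le C\varepsilon .$$
Since $\nabla\mathcal L(a_*)=0$, all gains are $O(\varepsilon)$. By (5),
$$\dot v=\sum_{i\ne*}g_i(\phi_i-\phi_*)=O(\varepsilon^2).$$
By (1), $|\dot p_i|\le Cp_i\|\dot v\|$. Summing over $i\ne*$ gives $|\dot\varepsilon|\le C\varepsilon^3$. Hence $\varepsilon(s)^{-2}\le\varepsilon(0)^{-2}+Cs$. $\square$

### C.4 Proof of Proposition 2

**(a)** Let $n_i$ be the gradient of the $i$th barycentric coordinate on the affine hull of the simplex. The $n_i$ are inward normals to the facets, and $\sum_in_i=0$. The dihedral angle between facets $i$ and $j$ is acute when $\langle n_i,n_j\rangle<0$ and obtuse when $\langle n_i,n_j\rangle>0$.

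At a vertex $a_o$, the moves must be all the vectors $a_i-a_o$, $i\ne o$. The $n_i$ with $i\ne o$ form the basis dual to the vectors $K^{-1}(a_i-a_o)$. Therefore
$$\Gamma^{-1}=(\langle n_i,n_j\rangle)_{i,j\ne o},\qquad(\Gamma^{-1}\mathbf 1)_i=-\langle n_i,n_o\rangle. \tag{11}$$

If all angles are acute, then $\Gamma^{-1}$ has negative off-diagonal entries and positive row sums, so it is strictly diagonally dominant. Conversely, dominance at every $o$ makes all row sums in (11) positive, so all angles are acute.

**(b)** By (11), there is a vertex $o$ at which $\Gamma^{-1}\mathbf 1$ has a negative entry. With $f_i=\phi_i-\phi_o$, minimize $\frac12\|\xi\|^2$ subject to
$$\rho_i:=-\langle\xi,f_i\rangle\ge1\qquad(i\ne o).$$
This problem is feasible because the $f_i$ are linearly independent. Its optimality conditions give $\xi=-\sum_i\lambda_if_i$, with $\lambda_i\ge0$ and $\lambda_i(\rho_i-1)=0$.

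If every $\rho_i$ were $1$, then $\lambda=\sigma^4\Gamma^{-1}\mathbf 1$ would have a negative entry. So some mode $a_*$ has $\rho_*>1$.

Choose a row vector $A$ with $A(a_*-a_o)=1$ and $A(a_i-a_o)=-1$ for $i\notin\{o,*\}$. Then $a_*$ is the unique maximizer of $A$ on $\mathcal P$, so it is identifiable. Also $\beta_i(a_o)=-\gamma^{-2}$ for $i\notin\{o,*\}$. Lemma 4 applies. $\square$

### C.5 Proof of Proposition 3

**(a)** Let $\chi,\chi'$ be the grid indicators of two different sets $\Omega,\Omega'$ of the family. Define the rescaled inner product
$$[f,f']=h^{4\alpha+d-1}f^\top K^{-2}f'.$$
We first show that, as $h\to0$,
$$c\le[\chi,\chi]\le C,\qquad[\chi,\chi']\to0. \tag{12}$$

*Step 1: counting cut edges.* The vector $B\chi$ equals $\pm1$ on the edges with exactly one endpoint in $\Omega$, which we call cut edges, and it vanishes elsewhere.

Each cut edge contains a point of $\partial\Omega\cap[0,1]^d$. Since $\partial\Omega$ is Lipschitz, the ball of radius $h$ around that point carries at least $ch^{d-1}$ of the surface measure of $\partial\Omega$. These balls have bounded overlap, so $\|B\chi\|^2\le Ch^{1-d}$.

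For fixed $b$, the same argument bounds the number of cut edges of $\Omega$ within distance $bh$ of a cut edge of $\Omega'$ by
$$Ch^{1-d}\,\mathcal H^{d-1}\bigl\{x\in\partial\Omega:\ \operatorname{dist}(x,\partial\Omega'\cap[0,1]^d)\le(b+3)h\bigr\}=o(h^{1-d}). \tag{13}$$
The last step holds because these sets have finite measure and decrease to a null set.

For a lower bound, note that $\Omega$ and its complement each contain a ball inside the cube. Join every pair of grid points by the path that corrects the coordinates one at a time. At least $ch^{-2d}$ of these paths use a cut edge, and each edge lies on at most $Ch^{-d-1}$ paths. So $\|B\chi\|^2\ge ch^{1-d}$.

*Step 2: proof of (12).* The spectra of $T$ and of $S:=BB^\top$ lie in $[0,4d]$. Since $2\alpha\ge1$, we have in operator norm
$$h^{4\alpha}K^{-2}=(T+\kappa^2h^2I)^{2\alpha}=B^\top S^{2\alpha-1}B+O(h^2).$$
As $\|\chi\|^2,\|\chi'\|^2\le h^{-d}$, it follows that
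$$[\chi,\chi']=h^{d-1}\langle B\chi,S^{2\alpha-1}B\chi'\rangle+O(h), \tag{14}$$
and likewise for $[\chi,\chi]$. The upper bound in (12) follows from Step 1.

The vector $T\chi$ has integer entries, so
$$\|T\chi\|^2\ge\|T\chi\|_1\ge\chi^\top T\chi=\|B\chi\|^2.$$
Thus the spectral measure of $S$ at the unit vector $B\chi/\|B\chi\|$ has mean at least $1$. It therefore gives mass at least $1/(8d)$ to $[1/2,4d]$. With (14) and Step 1, this proves $[\chi,\chi]\ge c$.

Next, given $\epsilon>0$, choose a polynomial $Q$ within $\epsilon$ of $t^{2\alpha-1}$ on $[0,4d]$. Replacing $S^{2\alpha-1}$ by $Q(S)$ changes (14) by at most $C\epsilon$. The matrix $Q(S)$ has bounded entries and couples only edges within distance $h\deg Q$. By (13), $h^{d-1}\langle B\chi,Q(S)B\chi'\rangle\to0$. Since $\epsilon$ is arbitrary, (12) follows.

*Step 3: diagonal dominance.* Write $f_{b,k}=\theta_{b,k}\mathbf 1_{\Omega_{b,k}}$. At the mode $(k_1,\dots,k_R)$, take the moves $f_{b,k}-f_{b,k_b}$ with $k\ne k_b$. Every mode is reached with coefficients in $\{0,1\}$.

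By (12), the rescaled Gram matrix of the moves differs by $o(1)$ from a block diagonal matrix with one block for each $b$. Fix $b$, and write $o=k_b$ and $\omega_k=[f_{b,k},f_{b,k}]\in[c,C]$. The block is
$$\operatorname{diag}(\omega_k)_{k\ne o}+\omega_o\mathbf 1\mathbf 1^\top .$$
With $\Sigma=\sum_{k=1}^{N_b}\omega_k^{-1}$, its inverse has entries
$$\frac{\delta_{kk'}}{\omega_k}-\frac1{\Sigma\,\omega_k\omega_{k'}}.$$
The off-diagonal entries are negative, and the row sums equal $1/(\Sigma\,\omega_k\omega_o)\ge c$.

So the inverse is bounded and strictly diagonally dominant, with a margin independent of $h$. For small $h$, both invertibility and dominance survive the $o(1)$ perturbation. In particular, the moves are linearly independent.

**(b)** Scaling and translating the modes do not affect acuteness. So let the modes be the indicators $\chi_k$ of the first $k$ grid points, for the allowed values of $k$.

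The binomial theorem gives $K^{-2}=\kappa^{4\alpha}I+B^\top Q(S)B$, where $Q$ has degree $2\alpha-1$ and positive coefficients. The matrix $S=BB^\top$ is tridiagonal, and $B\chi_k$ is the $k$th basis vector up to sign. The separation of the jumps therefore gives
$$\chi_k^\top K^{-2}\chi_{k'}=\kappa^{4\alpha}\min(k,k')+\omega_k\delta_{kk'},\qquad\omega_k=Q(S)_{kk}>0 .$$

Build a network of resistors as follows. Take a path with one node for each allowed $k$, with resistance $\kappa^{4\alpha}|k-k'|$ between consecutive nodes. Attach a leaf to node $k$ through a resistance $\omega_k$, and ground leaf $o$.

For the moves $\chi_k-\chi_o$, the entry $\Gamma_{kk'}$ is the resistance of the common part of the paths from leaf $o$ to leaves $k$ and $k'$. So $\Gamma$ maps the currents injected at the ungrounded leaves to their potentials, and $\Gamma^{-1}$ maps potentials to currents.

By the maximum principle, the off-diagonal entries of $\Gamma^{-1}$ are nonpositive. If all ungrounded leaves are held at potential $1$, then every node of the connected path has potential below $1$. Each ungrounded leaf then injects a positive current, so all row sums of $\Gamma^{-1}$ are positive. This gives strict diagonal dominance.

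**(c)** At any mode, take the $n$ moves that change one pixel. Then
$$\Gamma^{-1}=(a^{(1)}-a^{(2)})^{-2}\,JK^2J$$
for a diagonal matrix $J$ of signs. This matrix is strictly diagonally dominant because $K^2$ is. $\square$

### C.6 Proof of Corollary 1

Choose one sensor in each layer. Define a continuous piecewise linear function $y$ on $[0,1]$, with knots only at these sensors and with $y(0)=y(1)=0$, as follows. At the first sensor, set $y=1$ if $a_*$ takes its larger value there, and $y=-1$ otherwise. From each chosen sensor to the next, follow the line that vanishes midway between the last grid point of one layer and the first grid point of the next.

On the grid, $y$ is positive where $a_*$ takes the larger value and negative elsewhere. Hence $\langle y,a_*-a\rangle>0$ for every $a\in\mathcal P\setminus\{a_*\}$.

The second difference $G^{-1}y$ is supported on the sensors, so it equals $O^\top\lambda$ for some $\lambda$. Since $G$ is symmetric, $y=A^\top\lambda$. Thus $Aa\ne Aa_*$ for every $a\in\mathcal P\setminus\{a_*\}$. So $a_*$ is an identifiable extreme point, and Theorem 1(b,c) gives the rate.

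For necessity, suppose that a layer $I$ has no sensor. By symmetry, assume that $a_*$ takes the larger value on $I$. Let $u$ vanish off $I$ and have second difference $-1$ on $I$. Then $u>0$ on $I$. So $z=G^{-1}u$ is negative on $I$, positive at the grid points adjacent to $I$, and zero elsewhere.

When $\mathcal P$ is the full cube, $a_*+\epsilon z\in\mathcal P$ for small $\epsilon>0$. But $Az=Ou=0$, so $a_*$ is not identifiable. $\square$

### C.7 Proof of Corollary 2

Substitute $v=M^{1/2}\tilde v$. The preconditioned flow becomes the flow (2) for $\tilde v$, with $\phi_i$ replaced by $M^{1/2}\phi_i$ in (1). The proof of Theorem 1 uses only that the $w_i$ are positive and that $\phi_i$ is an invertible linear image of $a_i$. It therefore applies with $K^{-2}$ replaced by $K^{-1}MK^{-1}$ in Definition 1.

For the first choice of $M$, this matrix is $\kappa^2I+h^{-2}T$, which corresponds to (4) with $\alpha=1/2$. Proposition 3(a,b) applies, and the required separation of one grid cell holds for any distinct single-jump fields. For the second choice, the matrix is $I$, and Proposition 3(c) applies. $\square$
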